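# MetaAugment Revisited: Tight Convergence Rates and the Exact Optimization Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-learned sample weights allow data augmentation to adapt to individual images. The existing theory of MetaAugment bounds the mean squared training gradient by $O(\log\log T/\log T)$, plus a constant bias when the policy and task networks share features. In this paper, we replace both parts by sharp results, with the same updates and fewer assumptions. Without feature sharing, the worst-case rate is $\Theta(\min\{1,\frac1{\gamma T}+\gamma+\frac{\alpha\beta}{\gamma}\})$ in the three learning rates $\alpha,\beta,\gamma$. With feature sharing, the bias is governed by a planar isoperimetric problem. We solve this problem and show that no algorithm can improve the resulting constant under an explicit condition on the problem parameters. Outside that condition, the bound on the gradient norm is tight within a factor of four. We also show that the validation gradient can be small solely because it carries the factor $\alpha$. The upper bound extends to the adaptive transformation sampler.

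## 1 Introduction

A transformation that helps on one image may destroy the label of another. MetaAugment (Zhou et al. 2021) therefore trains a policy network to weight each augmented sample. An iteration consists of a look-ahead step of size $\alpha$, a policy step of size $\beta$, and a task step of size $\gamma$. The policy usually reads the features of the task network, but the task step does not differentiate through the weights.

Zhou et al. analyze one schedule of learning rates. Their Theorem 1 treats a policy with a separate feature extractor. It bounds the mean squared validation gradient by $O(\log T/\sqrt{T\log\log T})$, and its proof bounds the mean squared training gradient by $O(\log\log T/\log T)$. For shared features, their Theorem 2 adds the bias $2\rho_1\tilde\delta_1C_1C_2$. Here $\rho_1$ and $\tilde\delta_1$ bound the gradients of losses and weights in the task parameters, while $C_1$ and $C_2$ bound weights and losses. No lower bounds accompany these results.

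In this paper, we determine the rate and the bias. When the task parameters follow a closed path, the pair (loss, weight) of each sample traces a loop in a rectangle. The enclosed area measures how far the update is from a gradient, and the largest ratio of area to length is the reciprocal of a Cheeger constant. We turn this ratio into a Lyapunov function, and we turn the optimal loop into a worst-case problem.

The paper makes three contributions.

1) For a separate feature extractor, we find the worst-case training rate as a function of all three learning rates. The best schedule gives $\Theta(T^{-1/2})$. Whenever this rate vanishes, the worst-case squared validation gradient is $\Theta(\alpha^2)$.

2) For shared features, we bound the limiting training gradient by an explicit constant $B$ and prove a matching lower bound. If losses and weights have ranges of lengths $D_\ell$ and $D_P$, the worst case over all smoothness constants is exactly the inradius of the right triangle with legs $\tilde\delta_1D_\ell$ and $\rho_1D_P$.

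3) The upper bound needs no second derivatives of the policy, and it allows the transformation distribution to adapt during training.

## 2 Related Work

**Meta-Learned Reweighting.** One-step reweighting and its convergence analysis go back to Ren et al. (2018) and Shu et al. (2019). Bounds of order $T^{-1/2}$ have been stated for related schemes, recently for both objectives of a domain reweighting method, up to a finite-difference error (Yuan et al. 2026). That exponent is the usual one for SGD (Ghadimi and Lan 2013; Drori and Shamir 2020), and we claim no novelty for it alone. The new part of our rate is the tight cost $\alpha\beta/\gamma$ of learning the policy. Ji et al. (2022) and Das et al. (2026) show that short look-ahead can miss the bilevel solution. We show that even the two one-step stationarity conditions can be incompatible.

**Model-Dependent Weights.** Detached weights resemble the decision-dependent distributions of performative prediction. The closest result is that of Li and Wai (2024). For nonconvex losses, sensitivity $\epsilon$ and noise level $\sigma$, they bound the squared-gradient bias of SGD by $O(\sigma\epsilon+\epsilon^2)$. They obtain $O(\epsilon^2)$ with exact gradients or lazy deployment. In the reweighting setting, our bias is independent of the noise and is sharp jointly in the sensitivity, the two ranges, the gradient bound and the smoothness. The nonzero curl of stop-gradient updates has been noted before, for example by Goldstein et al. (2026).

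**Cheeger Problems and Potentials.** Planar and anisotropic Cheeger sets are studied by Kawohl and Lachand-Robert (2006) and Kawohl and Novaga (2008), and their duality with flows by Strang (2010). Building a potential from an inequality on cycles is classical (Rockafellar 1970). Our auxiliary sequence is a form of perturbed iterate analysis (Mania et al. 2017). We borrow these ideas and apply them to sample reweighting.

## 3 Methodology

### 3.1 Sample-Aware Reweighting

Let $z$ denote a training example together with a transformation and its magnitudes. It has loss $L_z(w)$ and weight $P_z(w,\theta)$, where $w$ and $\theta$ are the unconstrained task and policy parameters. At iteration $t$, samples have a law $Q_t$ determined by the past. The training gradient with detached weights is
$$g_t(w,\theta)=\mathbb E_{z\sim Q_t}\big[P_z(w,\theta)\nabla L_z(w)\big].$$
Zhou et al. analyze a fixed law $Q_t=Q$, in which case we write $g$. In general, let
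$$V_T=\mathbb E\sum_{t<T}\mathrm{TV}(Q_t,Q_{t+1}),$$
where TV is total variation distance.

Let $\hat g_t$ be the mini-batch average corresponding to $g_t$, unbiased given the past. Let $\mathcal L^{val}$ be the validation loss and $\mathcal L^{val}_t$ its mini-batch version. MetaAugment performs
$$
\begin{aligned}
\hat w_t(\theta)&=w_t-\alpha\,\hat g_t(w_t,\theta),\\
\theta_{t+1}&=\theta_t-\beta\,\nabla_\theta\mathcal L^{val}_t(\hat w_t(\theta_t)),\\
w_{t+1}&=w_t-\gamma\,\hat g_t(w_t,\theta_{t+1}).
\end{aligned}\tag{1}
$$
We study the same two quantities as Zhou et al.:
$$G_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|g_t(w_t,\theta_{t+1})\|^2,\qquad H_T^2=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla_\theta\mathcal L^{val}(\hat w_t(\theta_t))\|^2 .$$

The assumptions are as follows.

- **(A1)** Each training or validation sample loss has a $\rho_2$-Lipschitz gradient of norm at most $\rho_1$.
- **(A2)** Each $P_z$ is differentiable, with $\|\nabla_\theta P_z\|\le\delta_1$ and $\|\nabla_wP_z\|\le\tilde\delta_1$.
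- **(A3)** Losses lie in a closed interval $I_\ell$ of length $D_\ell>0$. Weights lie in a closed interval $I_P\subseteq[-C_1,C_1]$ of length $D_P>0$.
- **(A4)** $\mathbb E\|\hat g_t(w_t,\theta_t)-g_t(w_t,\theta_t)\|^2\le\sigma^2$.

A separate feature extractor corresponds to $\tilde\delta_1=0$. The assumptions of Zhou et al. give (A1)–(A3) with $D_\ell=2C_2$ and $D_P=2C_1$, and (A4) always holds with $\sigma=C_1\rho_1$. Smoothness and (A3) force $\|\nabla L_z\|^2\le\rho_2D_\ell$, and likewise for validation losses; see (8). After decreasing $\rho_1$ if necessary, we therefore assume $\rho_1^2\le\rho_2D_\ell$.

### 3.2 The Bias Constant

For $\tilde\delta_1>0$, put
$$a=\frac{D_\ell}{2\rho_1}+\frac{\rho_1}{2\rho_2},\qquad b=\frac{D_P}{2\tilde\delta_1},\qquad m(x)=\min\{\rho_1,\rho_2(a-|x|)_+\},$$
and define
$$F(c)=\int_0^a m(x)\min\{b,(c-x)_+\}\,dx,\qquad \lambda=\max_{c>0}\frac{F(c)}c,\qquad B=\tilde\delta_1\lambda. \tag{2}$$
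For $\tilde\delta_1=0$, put $B=0$.

Write $X=\tilde\delta_1D_\ell$ and $Y=\rho_1D_P$. Lemma 1 shows that
$$B\le B_\infty:=\frac{X+Y-\sqrt{X^2+Y^2}}2\le\frac{\min\{X,Y\}}2. \tag{3}$$
We will show that $B$ is the exact bias when
$$4\tilde\delta_1^2D_\ell\le\rho_2D_P^2. \tag{4}$$
If (4) holds and $2\rho_1^2\le\rho_2D_\ell$, it has the closed form
$$B=\frac12\left(X+Y-\sqrt{X^2+Y^2+\frac{\tilde\delta_1^2\rho_1^4}{3\rho_2^2}}\right). \tag{5}$$

### 3.3 Convergence Analysis

We first give one upper bound for both architectures, and then prove its sharpness for each. All proofs are in the Appendix.

**Theorem 1.** *Assume (A1)–(A4). Let $M=C_1\rho_2+2\rho_1\tilde\delta_1$ and $\kappa=\alpha\beta\rho_1^2\delta_1^2$. If $\gamma M\le1$, then for every $T\ge1$,*
$$G_T\le(1+\gamma M)B+5\sigma\sqrt{\gamma M}+\sqrt{\frac{8C_1D_\ell(1+V_T)}{\gamma T}+\frac{D_\ell\kappa}{\gamma}}+4\rho_1\kappa, \tag{6}$$
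*and $H_T\le\alpha\rho_1^2\delta_1$. In particular, a fixed sampling law and $\alpha,\beta,\gamma=\Theta(T^{-1/2})$ give*
$$G_T\le B+O(T^{-1/4}),\qquad H_T^2=O(T^{-1}).$$

With $D_\ell=2C_2$ and $D_P=2C_1$, the earlier bias equals $XY/2$. Since $B_\infty=XY/(X+Y+\sqrt{X^2+Y^2})\le\sqrt{XY}/(2+\sqrt2)$, we have
$$B^2\le(3-2\sqrt2)\cdot2\rho_1\tilde\delta_1C_1C_2 .$$
The bias therefore always improves by a factor above $5.8$. By (3), the improvement is unbounded as $X/Y$ tends to $0$ or $\infty$.

The bound on $H_T$ is elementary. It already follows from Lemma 1 of Zhou et al., and it is stronger than the validation bound in their theorems. The next result shows that its order is exact.

Let $\mathcal C$ be the class of problems, including their initial points and batch schemes, with a fixed sampling law and
$$\rho_1=\rho_2=3,\quad I_\ell=[-3,3],\quad I_P=[0,2],\quad\delta_1=1,\quad\tilde\delta_1=0 .$$

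**Theorem 2 (separate features).** *Let $0<\alpha\le1$, $0<\alpha\beta\le1$, $0<\gamma\le1/6$ and $T\ge1$. Put*
$$R_T=\min\Big\{1,\ \frac1{\gamma T}+\gamma+\frac{\alpha\beta}\gamma\Big\}.$$

*(a) For an absolute constant $C$, we have $R_T/24\le\sup_{\mathcal C}G_T^2\le CR_T$.*

*(b) There is a full-batch problem in $\mathcal C$ such that, at every $(w,\theta)$,*
$$\frac4{\alpha^2}\big\|\nabla_\theta\mathcal L^{val}\big(w-\alpha g(w,\theta)\big)\big\|^2+17\|g(w,\theta)\|^2\ge1. \tag{7}$$
*Consequently, $\sup_{\mathcal C}H_T^2=\Theta(\alpha^2)$ along every schedule with $R_T\to0$.*

In this range of learning rates, training converges uniformly over $\mathcal C$ if and only if $\gamma\to0$, $\gamma T\to\infty$ and $\alpha\beta=o(\gamma)$. The best rate for $G_T^2$ is $\Theta(T^{-1/2})$, while the original schedule has rate $\Theta(1/\log T)$. Inequality (7) applies to the output of any algorithm: once the factor $\alpha$ is removed, the two gradients cannot in general be small together.

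**Theorem 3 (shared features).** *Fix the constants in (A1)–(A3), with $\tilde\delta_1>0$, and let $\varepsilon>0$. If (4) holds, there is a one-dimensional problem with these constants and a fixed sampling law such that*
$$|g(w,\theta)|\ge B-\varepsilon\quad\text{for all }(w,\theta).$$
*If (4) fails, the same is true with $B/4$ in place of $B$.*

Under (4) and the schedule in Theorem 1, the supremum of $\limsup_TG_T$ over problems with a fixed sampling law is thus exactly $B$. No other algorithm can guarantee less. By (5), $B\to B_\infty$ as $\rho_2\to\infty$. Hence $B_\infty^2$ is the best possible bias term that, like the original one, does not involve $\rho_2$. The examples in both theorems have bounded policy Hessians in $\theta$, so they also meet the original regularity assumptions.

Finally, consider the adaptive sampler of MetaAugment, with $N$ transformation types and batch size $n$. Let $v_j$ be the mean recorded weight of type $j$ over the last $r$ iterations, or any value in $I_P$ if there is no such record. Each sample independently receives type $j$ with probability
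$$(1-\epsilon)\frac{v_j}{\sum_kv_k}+\frac\epsilon N .$$
These probabilities are refreshed periodically.

**Proposition 4.** *If $\epsilon>0$ and $p_-:=\min I_P>0$, this sampler has $V_T=O(\log T+T/r)$. For $r=\Theta(T)$ and $\alpha,\beta,\gamma=\Theta(T^{-1/2})$, it follows that $G_T\le B+O(T^{-1/4}\sqrt{\log T})$.*

## 4 Conclusions

We determined the worst-case training rate of MetaAugment and identified the bias caused by feature sharing with an isoperimetric constant. The validation guarantee was shown to reflect only the size of the look-ahead step in the worst case.

The results have three limits. When (4) fails, the bias in gradient norm is determined only within a factor of four. The rate lower bound concerns the updates (1), not all algorithms. As in the original analysis, momentum and within-batch weight normalization are not modeled.

# Appendix

## A Useful Lemmas

Let $\bar\ell$ and $\bar p$ be the midpoints of $I_\ell$ and $I_P$. Put $a_0=D_\ell/(2\rho_1)$ and $\tau=\rho_1/\rho_2$. Then
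$$a=a_0+\tau/2,\qquad \tau\le a\le2a_0,\qquad \int_0^am=\rho_1a_0=D_\ell/2 .$$
Lemmas 1 and 2 concern the case $\tilde\delta_1>0$.

**Lemma 1.** *The maximum in (2) exists and (3) holds. Under (4), some maximizer satisfies $c\ge a$. If also $2\rho_1^2\le\rho_2D_\ell$, then (5) holds.*

*Proof.* The ratio $F(c)/c$ is positive and continuous, and it tends to zero at $0$ and $\infty$. So it has a maximum.

*The bound (3).* The function $x\mapsto\min\{b,(c-x)_+\}$ is nonincreasing, $0\le m\le\rho_1$, and $\int_0^a m=\rho_1a_0$. Hence $F(c)\le\rho_1A(c)$, where $A(c)$ is the area of $\{x+y\le c\}\cap([0,a_0]\times[0,b])$.

The function $A$ is convex on $[0,\max\{a_0,b\}]$ with $A(0)=0$, and it is constant beyond $a_0+b$. Thus $A(c)/c$ is maximized between $\max\{a_0,b\}$ and $a_0+b$. There $A(c)=a_0b-(a_0+b-c)^2/2$, so
$$\frac{A(c)}c=a_0+b-\frac c2-\frac{a_0^2+b^2}{2c}\le a_0+b-\sqrt{a_0^2+b^2}.$$
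Multiplication by $\rho_1\tilde\delta_1$ gives $B\le B_\infty$. The last inequality in (3) follows from $\sqrt{X^2+Y^2}\ge\max\{X,Y\}$.

*The maximizer.* We have $F'(c)=\int_{(c-b)_+}^cm$. Let $J(c)=cF'(c)-F(c)$, which has the sign of $(F(c)/c)'$. Then $J(0)=0$, and
$$J'(c)=c\,m(c)\ge0\quad(c<b),\qquad J'(c)=c\,[m(c)-m(c-b)]\le0\quad(c>b).$$
So $F(c)/c$ is first nondecreasing and then nonincreasing.

Condition (4) says $b^2\ge2a_0\tau$, which implies $b^2\ge a\tau$ and $b\ge\tau$. If $b\ge a$, then $J\ge0$ on $[0,a]$. If $b<a$, then $F'(a)=\rho_1(b-\tau/2)$ and $F(a)\le\rho_1(ab-b^2/2)$. Therefore $J(a)\ge\rho_1(b^2-a\tau)/2\ge0$, and again $J\ge0$ on $[0,a]$. In both cases some maximizer is at least $a$.

*The closed form.* The extra condition says $\tau\le a_0$. For $x\ge0$, we have $m(x)=\rho_1\Pr(U>x)$, where $U$ is uniform on $[a_0-\tau/2,a_0+\tau/2]$. For $\max\{a,b\}\le c\le a_0+b-\tau/2$, this gives
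$$\frac{F(c)}{\rho_1c}=\frac{a_0b-\frac12\mathbb E(U+b-c)^2}{c}=a_0+b-\frac c2-\frac{c_*^2}{2c},\qquad c_*^2=a_0^2+b^2+\frac{\tau^2}{12}.$$
The point $c_*$ is interior to this interval. Indeed, $c_*>b$, and
$$c_*^2-a^2=b^2-a_0\tau-\frac{\tau^2}6>0,\qquad \Big(a_0+b-\frac\tau2\Big)^2-c_*^2=2a_0b-(a_0+b)\tau+\frac{\tau^2}6>0 .$$
It is a strict local maximizer, hence a global one. Thus $\lambda=\rho_1(a_0+b-c_*)$, which is (5). ∎

Let $\mathcal R=[-a,a]\times[-b,b]$, and let $|\Gamma|$ denote the length of a polygonal path in the $\ell_\infty$ norm.

**Lemma 2.** *Every closed polygonal path $\Gamma$ in $\mathcal R$ satisfies $\big|\oint_\Gamma y\,m(x)\,dx\big|\le\lambda|\Gamma|$.*

*Proof.* Subdivide $\Gamma$ at all crossings and endpoints of overlaps. It becomes a closed walk in a finite plane graph. Splitting at repeated vertices decomposes it into simple cycles and edges traversed forth and back. The latter contribute zero to the integral, so it suffices to treat a simple cycle.

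Let $\mu$ be the measure with density $m(x)\mathbf 1_{\mathcal R}(x,y)$. By Green's theorem, the absolute value of the integral is $\mu(\Omega)$, where $\Omega$ is the enclosed region.

Use the coordinates $s=(x+y)/2$ and $s'=(x-y)/2$, for which $\max\{|dx|,|dy|\}=|ds|+|ds'|$. Let $\Pi\supseteq\Omega$ be the bounding rectangle of $\Gamma$ in these coordinates, with side lengths $l_1,l_2$. Then $|\Gamma|\ge2(l_1+l_2)=4c$, where $c=(l_1+l_2)/2$.

The four maps $(x,y)\mapsto(\pm x,\pm y)$ preserve $\mu$. The Minkowski average of the four images of $\Pi$ is
$$\{|s|\le c/2,\ |s'|\le c/2\}=\{|x|+|y|\le c\}.$$
Prékopa's theorem (1971) states that a measure with log-concave density satisfies $\mu(\frac12K+\frac12K')\ge\sqrt{\mu(K)\mu(K')}$ for convex sets $K,K'$. It applies here because $m$ is concave and nonnegative on $[-a,a]$. Averaging the four images in pairs gives
$$\mu(\Omega)\le\mu(\Pi)\le\mu(\{|x|+|y|\le c\})=4F(c)\le4c\lambda\le\lambda|\Gamma|.\qquad∎$$

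**Lemma 3.** *Under (A1)–(A3), there is a continuous function $W$ on $I_\ell\times I_P$ such that $\phi_z(w,\theta)=W(L_z(w),P_z(w,\theta))$ has the following properties.*

*(i) $\max W-\min W\le4C_1D_\ell$.*

*(ii) $|\phi_z(w,\theta')-\phi_z(w,\theta)|\le\frac12D_\ell\delta_1\|\theta'-\theta\|$.*

*(iii) $\phi_z(w+h,\theta)-\phi_z(w,\theta)\le\langle P_z(w,\theta)\nabla L_z(w),h\rangle+B\|h\|+\frac M2\|h\|^2$.*

*Proof.* If $\tilde\delta_1=0$, take $W(l,p)=p(l-\bar\ell)$. Assume now that $\tilde\delta_1>0$.

*Step 1: rescaling the loss.* The map $\Lambda(x)=\bar\ell+\int_0^xm$ is an increasing homeomorphism from $[-a,a]$ onto $I_\ell$. We claim that $x_z=\Lambda^{-1}\circ L_z$ is 1-Lipschitz.

By smoothness, the steps $\pm\nabla L_z(w)/\rho_2$ respectively raise and lower the loss by at least $\|\nabla L_z(w)\|^2/(2\rho_2)$. Hence
$$\|\nabla L_z(w)\|^2\le2\rho_2\operatorname{dist}(L_z(w),\partial I_\ell). \tag{8}$$
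When $a-|x|\le\tau$, we have $2\rho_2\operatorname{dist}(\Lambda(x),\partial I_\ell)=m(x)^2$. Otherwise $m(x)=\rho_1$. So $\|\nabla L_z\|\le m(x_z)$, and $\|\nabla x_z\|\le1$ wherever $|x_z|<a$.

If $x_z$ has different values at the ends of a segment, continuity gives a subsegment with the same end values and with strictly intermediate values in its interior. The mean value theorem on that subsegment proves the claim.

*Step 2: the potential.* For $q\in\mathcal R$, let
$$\Psi(q)=\inf_\Gamma\Big\{\int_\Gamma y\,m(x)\,dx+\lambda|\Gamma|\Big\},$$
where $\Gamma$ ranges over polygonal paths in $\mathcal R$ from $0$ to $q$. Closing a path by the segment from $q$ to $0$ and applying Lemma 2 shows that $\Psi(q)$ is finite.

On the segment from $(x,y)$ to $(x',y')$, the integral equals $y^*(\Lambda(x')-\Lambda(x))$ for some $y^*$ between $y$ and $y'$, because $m\ge0$. Appending this segment to a path gives
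$$\Psi(x',y')-\Psi(x,y)\le y^*(\Lambda(x')-\Lambda(x))+\lambda\max\{|x'-x|,|y'-y|\}.$$
For $l=\Lambda(x)$ and $p=\bar p+\tilde\delta_1y$, define $W(l,p)=\tilde\delta_1\Psi(x,y)+\bar p\,l$. Then
$$W(l',p')-W(l,p)\le p(l'-l)+|p'-p|\,|l'-l|+\max\{B|x'-x|,\ \lambda|p'-p|\}. \tag{9}$$
Applying (9) in both directions shows that $W$ is continuous.

*Step 3: the three properties.* By (3), $\lambda\le D_\ell/2$. Taking $l'=l$ in (9) shows that $W$ is $D_\ell/2$-Lipschitz in $p$, which gives (ii).

At fixed $p$, the variation of $W$ is at most $C_1D_\ell+2aB$. Since $a\le D_\ell/\rho_1$ and $B\le\rho_1D_P/2$, this is at most $C_1D_\ell+D_\ell D_P$. Changing $p$ adds at most $D_\ell D_P/2$. Now $D_P\le2C_1$ gives (i).

When $w$ moves by $h$, we have $|x'-x|\le\|h\|$, $|p'-p|\le\tilde\delta_1\|h\|$ and $|l'-l|\le\rho_1\|h\|$. Moreover,
$$p(l'-l)\le\langle p\nabla L_z(w),h\rangle+\tfrac12C_1\rho_2\|h\|^2 .$$
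Substitution in (9) gives (iii). ∎

## B Proof of Theorem 1

The Jacobian of $\hat w_t(\theta)$ has norm at most $\alpha\rho_1\delta_1$. The chain rule therefore gives $H_T\le\alpha\rho_1^2\delta_1$ and $\delta_1\|\theta_{t+1}-\theta_t\|\le\kappa$. Replacing $\theta_t$ by $\theta_{t+1}$ thus changes $g_t$ and $\hat g_t$ by at most $\rho_1\kappa$. Also, $g_t$ is $M$-Lipschitz in $w$.

For a random sequence $f_t$, write $[f]=(\frac1T\sum_{t<T}\mathbb E\|f_t\|^2)^{1/2}$.

*Step 1: separating the noise.* Since $\theta_{t+1}$ depends on the current batch, we center the noise at $\theta_t$. Define
$$\xi_t=\hat g_t(w_t,\theta_t)-g_t(w_t,\theta_t),\qquad e_0=0,\qquad e_{t+1}=(1-\gamma M)e_t-\gamma\xi_t .$$
The vector $e_t$ is determined by the past, and $\xi_t$ has conditional mean zero. Hence
$$\mathbb E\|e_{t+1}\|^2\le(1-\gamma M)\mathbb E\|e_t\|^2+\gamma^2\sigma^2 .$$
By induction, $\mathbb E\|e_t\|^2\le\gamma\sigma^2/M$. Thus $M[e]\le S:=\sigma\sqrt{\gamma M}$.

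Put $u_t=w_t-e_t$. By (1),
$$u_{t+1}=u_t-\gamma d_t,\qquad d_t=\hat g_t(w_t,\theta_{t+1})-\xi_t-Me_t .$$
We have $\|d_t-g_t(w_t,\theta_t)\|\le\rho_1\kappa+M\|e_t\|$. Consequently,
$$\|d_t-g_t(u_t,\theta_t)\|\le\rho_1\kappa+2M\|e_t\|,\qquad G_T\le[d]+2\rho_1\kappa+S. \tag{10}$$

*Step 2: descent.* Let $\Phi_t(u)=\mathbb E_{z\sim Q_t}\phi_z(u,\theta_t)$. Write $\Phi_{t+1}(u_{t+1})-\Phi_t(u_t)=I_1+I_2$, where
$$I_1=\Phi_{t+1}(u_{t+1})-\Phi_t(u_{t+1}),\qquad I_2=\Phi_t(u_{t+1})-\Phi_t(u_t).$$
Parts (i) and (ii) of Lemma 3 give
$$I_1\le4C_1D_\ell\,\mathrm{TV}(Q_t,Q_{t+1})+\tfrac12D_\ell\kappa .$$
Part (iii) and (10) give, with $q=1-\gamma M/2$,
$$I_2\le-\gamma q\|d_t\|^2+\gamma\big(B+\rho_1\kappa+2M\|e_t\|\big)\|d_t\| .$$
Both inequalities hold on every sample path.

*Step 3: summation.* By Lemma 3(i), $\Phi_0(u_0)-\Phi_T(u_T)\le4C_1D_\ell$. Sum over $t$, take expectations, and apply Cauchy–Schwarz:
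$$q[d]^2\le(B+\rho_1\kappa+2S)[d]+E,\qquad E=\frac{4C_1D_\ell(1+V_T)}{\gamma T}+\frac{D_\ell\kappa}{2\gamma}.$$
It follows that $[d]\le(B+\rho_1\kappa+2S)/q+\sqrt{E/q}$. Since $1/q\le1+\gamma M\le2$,
$$[d]\le(1+\gamma M)B+2\rho_1\kappa+4S+\sqrt{2E}.$$
Together with (10), this proves (6). ∎

## C Proof of Theorem 2

On $\mathcal C$, we have $B=V_T=0$ and $M=6$, and we may take $\sigma=6$. The upper bound in (a) follows from (6), the trivial bound $G_T\le6$, and $(\alpha\beta)^2\le\alpha\beta/\gamma$.

For the lower bound, we give one example for each term. The first two are standard obstructions for SGD. They use $P\equiv1$ and a constant validation loss.

**The term $1/(\gamma T)$.** Take $L(w)=\sin(\omega w)$ with $\omega^2=\min\{1,1/(\gamma T)\}$, and start at $w_0=0$. Then $|\omega w_t|\le t\gamma\omega^2\le1$. Hence $G_T^2\ge\omega^2\cos^2(1)\ge\omega^2/4$.

**The term $\gamma$.** Take two equally likely losses $L_\pm(w)=-\cos w\pm\sin w$ and batch size one. Then $g(w)=\sin w$. Put $S_t=\sin^2w_t$, $w'=w_t-\gamma\sin w_t$ and $h=\gamma\cos w_t$. We obtain
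$$
\begin{aligned}
\mathbb E[S_{t+1}\mid w_t]&=\sin^2w'\cos2h+\sin^2h\\
&\ge(1-\gamma)^2(1-2\gamma^2)S_t+\tfrac12\gamma^2(1-S_t)\\
&\ge(1-3\gamma)S_t+\tfrac12\gamma^2 .
\end{aligned}
$$
Starting from $S_0=\gamma/6$ gives $G_T^2\ge\gamma/6$.

**The term $\alpha\beta/\gamma$.** We build a problem in which the policy moves at constant speed and the task network trails it. Let $w=(u,v,q)$, $\theta\in\mathbb R$ and $0<\omega\le1$. Use the full batch of four samples $k=0,1,2,3$, with
$$L_k=-\cos\Big(u+v-\frac{k\pi}2\Big)-\cos\Big(\omega q-\frac{k\pi}2\Big)-\frac12\cos v,\qquad P_k=1+\cos\Big(\theta-\frac{k\pi}2\Big).$$
Let $\mathcal L^{val}=-\sin v$. All losses, their gradients and their Hessians have norm at most $3$, so the problem lies in $\mathcal C$.

Put $\psi=u+v-\theta$ and $\chi=\omega q-\theta$. Averaging over $k$ gives $\frac14\sum_kP_kL_k=-\frac12(\cos\psi+\cos\chi+\cos v)$. Therefore
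$$g=(g^1,g^2,g^3)=\tfrac12(\sin\psi,\ \sin\psi+\sin v,\ \omega\sin\chi), \tag{11}$$
$$\partial_\theta\mathcal L^{val}(w-\alpha g)=-\tfrac\alpha2\cos\psi\cos\hat v,\qquad\hat v=v-\alpha g^2. \tag{12}$$

For $\varphi\in[0,\pi/2]$, define
$$\Delta=\tfrac\gamma2\sin\varphi,\qquad\hat\varphi=\varphi-\tfrac\alpha2\big(\sin\varphi-\sin(\varphi-\Delta)\big).$$
Both $\varphi-\Delta$ and $\hat\varphi$ lie in $[0,\varphi]$. Consider the equation
$$\Delta=\tfrac{\alpha\beta}2\cos(\varphi-\Delta)\cos\hat\varphi. \tag{13}$$
At $\varphi=0$, the right side is larger. At $\varphi=\pi/2$, it is at most $\frac12\sin\Delta<\Delta$. So (13) has a solution in $(0,\pi/2)$, which we fix.

Let $s=\sin\varphi$ and $\eta=\alpha\beta/\gamma$. Equation (13) implies $s\ge\eta(1-s^2)$. Either $s\ge1/2$ or $s\ge3\eta/4$, so $s\ge\frac12\min\{1,\eta\}$.

Choose $\omega=\sqrt s$. We claim that
$$\theta_t=(t-1)\Delta,\qquad u_t=t\Delta-2\varphi,\qquad v_t=\varphi,\qquad\omega q_t=t\Delta-\pi/2$$
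is an exact trajectory of (1).

- At $(w_t,\theta_t)$, we have $\psi=\Delta-\varphi$ and $\hat v=\hat\varphi$. By (12) and (13), the policy step adds $\Delta$ to $\theta$.
- At $(w_t,\theta_{t+1})$, we have $\psi=-\varphi$ and $\chi=-\pi/2$. By (11), $g=-\frac12(s,0,\omega)$. The task step therefore fixes $v$ and adds $\gamma s/2=\Delta$ to both $u$ and $\omega q$.

This proves the claim, and $G_T^2=(s^2+s)/4\ge\frac18\min\{1,\eta\}$. The largest of the three lower bounds is at least $R_T/24$, which completes (a).

**Part (b).** Use the last problem with $\omega=1$. By (11), $\sin\psi=2g^1$ and $\sin v=2(g^2-g^1)$. Since $\alpha\le1$,
$$|\sin\hat v|\le2|g^1|+3|g^2|\le\sqrt{13}\,\|g\| .$$
Hence
$$\cos^2\psi\cos^2\hat v\ge1-\sin^2\psi-\sin^2\hat v\ge1-17\|g\|^2 .$$
With (12), this is (7).

Averaging (7) at the points $(w_t,\theta_t)$ gives $4H_T^2/\alpha^2\ge1-17(G_T+\rho_1\kappa)^2$. If $R_T\to0$, the right side tends to one. Theorem 1 supplies the matching upper bound on $H_T$. ∎

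## D Proof of Theorem 3

Assume (4). By Lemma 1, we can choose a maximizer $c\ge a$ in (2). On $[-c,c]$, define
$$k(s)=m(s),\qquad y(s)=\min\{b,c-|s|\}.$$
Extend these functions to $\mathbb R$ by $k(s+2c)=-k(s)$ and $y(s+2c)=-y(s)$. Both vanish at $\pm c$. Thus $k$ is $\rho_2$-Lipschitz with $|k|\le\rho_1$, and $y$ is 1-Lipschitz with $|y|\le b$. The functions
$$l(s)=\bar\ell+\int_0^sk,\qquad p(s)=\bar p+\tilde\delta_1y(s)$$
are $4c$-periodic and take values in $I_\ell$ and $I_P$, respectively.

Let the augmentation be a shift $z$, uniform on $[0,4c]$, and let the shared feature be $w+z$. Set
$$L_z(w)=l(w+z),\qquad P_z(w,\theta)=p(w+z),\qquad\mathcal L^{val}=l .$$
Since $k$ has mean zero, for every $(w,\theta)$ we have
$$g(w,\theta)=\frac1{4c}\int_0^{4c}p(s)k(s)\,ds=\frac{\tilde\delta_1}c\int_0^cm(s)\min\{b,c-s\}\,ds=B .$$

To meet the differentiability requirement in (A2), convolve $p$ with a smooth probability density of small support. This preserves its period, its range constraint and its Lipschitz bound. For a small enough support, $p$ changes uniformly by at most $\varepsilon/\rho_1$, so $g\ge B-\varepsilon$ everywhere. Any prescribed $\sigma>0$ in (A4) is met by a large enough batch.

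If (4) fails, apply the construction with the smaller sensitivity $\delta'$ for which (4) is an equality. The resulting problem is admissible for $\tilde\delta_1$. Its half-height is $b'=\sqrt{D_\ell/\rho_2}\le D_\ell/\rho_1$, and also $a\le D_\ell/\rho_1$. Taking $c=a+b'$ in (2) bounds its bias $B'$ from below:
$$B'\ge\frac{\delta'b'D_\ell}{2(a+b')}=\frac{D_PD_\ell}{4(a+b')}\ge\frac{\rho_1D_P}8\ge\frac B4 .$$
The last step uses (3). ∎

## E Proof of Proposition 4

Let $\pi_t$ be the distribution of types that a refresh after $t$ iterations would produce, with $\pi_0$ uniform. The distributions actually used form a subsequence of $(\pi_t)$, and the other components of $z$ have a fixed law. Therefore
$$V_T\le1+\sum_{t=1}^{T-1}\mathbb E\,\mathrm{TV}(\pi_t,\pi_{t+1}).$$

Fix $t\ge1$ and put $t_r=\min\{t,r\}$. Let $n_j$ count the records of type $j$ in the current window. Each draw has type $j$ with conditional probability at least $\epsilon/N$, so $n_j$ stochastically dominates $\mathrm{Bin}(nt_r,\epsilon/N)$. By the Chernoff bound, all counts satisfy $n_j\ge\epsilon nt_r/(2N)$, except with probability at most $N\exp(-\epsilon nt_r/(8N))$.

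In one iteration, at most $2n$ records enter or leave the window. If $k_j$ of them have type $j$, the mean $v_j$ changes by at most $D_Pk_j/n_j$. When all counts satisfy the bound above, the old and new vectors of means $v,v'$ obey
$$\mathrm{TV}(\pi_t,\pi_{t+1})\le\frac{\|v'-v\|_1}{\|v\|_1}\le\frac{4ND_P/(\epsilon t_r)}{Np_-}=\frac{4D_P}{\epsilon p_-t_r}.$$
Using $e^{-x}\le1/x$ for the exceptional event gives
$$\mathbb E\,\mathrm{TV}(\pi_t,\pi_{t+1})\le\frac1{\epsilon t_r}\Big(\frac{4D_P}{p_-}+\frac{8N^2}n\Big).$$
Summing over $t$ yields $V_T=O(\log T+T/r)$. The bound on $G_T$ then follows from (6). ∎
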